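# The exact minimax risk of classification with unknown label noise on non-compact feature spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when the training labels are flipped with unknown class-dependent probabilities and the regression function nears zero and one only where the data are sparse. Reeve and Kabán (2019a) found a regime of this problem in which the unknown noise governs the learning rate, and determined that rate up to logarithmic factors. We determine the minimax excess risk in this regime up to a factor $1+o(1)$. The logarithm in their upper bound is necessary, and the leading constant has a closed form.

The constant reveals two effects which rates do not. First, the margin condition carries information about the noise, and a classifier which uses it has expected risk strictly below the best possible high-probability bound. Second, adaptation is free at the level of rates but not at the level of constants. We find the exact price of a weak form of adaptivity.

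## 1 Introduction

We ask how well a classifier can be learnt from corrupted labels when the examples that reveal the corruption lie in the tails of the distribution. We answer with an asymptotically exact lower bound and a matching algorithm.

Class-conditional label noise shifts the level at which the observed regression function should be thresholded. If the clean regression function has infimum zero and supremum one, the shift is identified by the extrema of the observed one (Scott et al., 2013; Menon et al., 2015). Reeve and Kabán (2019a) quantified this on non-compact spaces. Their model has a margin exponent $\alpha$, a smoothness $\beta$, a dimension $d$, a tail exponent $\gamma$, and an exponent $\tau$ for the speed at which the extrema are approached. They obtained the rate exponent
$$
\min\left\{\frac{\gamma\beta(1+\alpha)}{\gamma(2\beta+d)+\alpha\beta},\ \frac{\tau\beta(1+\alpha)}{\tau(2\beta+d)+\beta}\right\}.
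$$
The first term is also present without noise. The second is caused by the unknown noise, and attains the minimum when $\tau\alpha\le\gamma$. Their lower bound is this power of $1/n$. Their upper bound, for an adaptive plug-in classifier, is the same power of $\log n/n$.

This leaves open whether the logarithm can be removed, whether anything is gained by going beyond estimates of the extrema, and whether adaptivity has a cost. Our contributions, for $\tau\alpha\le\gamma$, are the following.

- We find the exact asymptotics of the minimax expected excess risk and of the best high-probability bound (Theorem 1). The rate of Reeve and Kabán's classifier cannot be improved, even on a fixed Euclidean space with a known marginal distribution.
- We prove that every adaptive classifier loses a constant factor, and we determine the factor exactly for a weak notion of adaptivity (Theorem 2).
- We give a classifier which attains the minimax constant (Theorem 6). It computes a sharp confidence interval for the threshold, discards the thresholds which contradict the margin condition, and balances its risk between the extreme survivors. The last step is a zero-sum game, which we solve explicitly (Lemma 5).

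Section 2 fixes the model, Section 3 states the main results, and Section 4 describes the algorithm. The longer proofs are in the Appendix.

## 2 The statistical setting

We use the model of Reeve and Kabán (2019a). Let $(\mathcal X,\rho)$ be a separable metric space with open balls $B_r(x)$. Let $\mathbb P$ be the law of a triple $(X,Y,\tilde Y)\in\mathcal X\times\{0,1\}^2$. Write $\mu$ for the law of $X$, $\mathcal X_\mu$ for its support, and $\eta(x)=\mathbb P[Y=1\mid X=x]$. A classifier $\hat\phi_n$ is a rule $\mathcal X\to\{0,1\}$ computed from $n$ independent copies of $(X,\tilde Y)$. The excess risk of a rule $\phi$ is
$$
\mathcal E(\phi)=2\int|\eta-\tfrac12|\cdot\mathbb 1\big\{\phi\ne\mathbb 1\{\eta\ge\tfrac12\}\big\}\,d\mu .
$$
The last three assumptions below refer to a common Borel function $\omega:\mathcal X\to(0,1)$.

**Assumption 1 (Label noise).** There are $\pi_0,\pi_1>0$ with $\pi_0+\pi_1<\nu$ and $\mathbb P[\tilde Y\neq Y\mid X,Y]=\pi_Y$.

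**Assumption 2 (Margin).** $\mu(0<|\eta-\frac12|<t)\le C_\alpha t^\alpha$ for $t\in(0,1)$.

**Assumption 3 (Hölder).** $|\eta(x)-\eta(x')|\le C_\beta\,\rho(x,x')^\beta$ whenever $\rho(x,x')<1$.

**Assumption 4 (Minimal mass).** $\mu(B_r(x))\ge\omega(x)r^d$ for $x\in\mathcal X_\mu$ and $r\in(0,1)$.

**Assumption 5 (Tail).** $\mu(\omega<\epsilon)\le C_\gamma\epsilon^\gamma$ for $\epsilon\in(0,t_\gamma)$.

**Assumption 6 (Quantitative range).** For $\epsilon\in(0,t_\tau)$, the infima of $\eta$ and of $1-\eta$ over $\{x\in\mathcal X_\mu:\omega(x)>\epsilon\}$ are at most $C_\tau\epsilon^\tau$.

**Definition 2.1 (Measure classes).** Let $\Gamma$ list the parameters $\nu,t_\gamma,t_\tau\in(0,1)$, $\beta\in(0,1]$, $\alpha,d,\gamma,\tau>0$ and $C_\alpha,C_\beta,C_\gamma,C_\tau\ge1$. The class $\mathcal P(\Gamma)$ consists of the laws which satisfy Assumptions 1–6 for some $\omega$.

Since $C_\beta\ge1$, the Hölder inequality holds for all pairs of points. Throughout we fix $\Gamma$ with
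$$
\frac{\beta}{2\beta+d}<\gamma\le1,\qquad \tau\alpha\le\gamma,\qquad C_\alpha\ge4^\alpha,\qquad t_\gamma,t_\tau\le\tfrac13 .
$$
The condition $\tau\alpha\le\gamma$ selects the regime governed by the noise. The others are implied by the joint hypotheses of Theorems 1 and 5 of Reeve and Kabán (2019a). We do not need their condition $\alpha\beta\le d$.

Put $b=1-\pi_0-\pi_1$ and $\theta=(1+\pi_0-\pi_1)/2$. The corrupted regression function $g(x)=\mathbb P[\tilde Y=1\mid X=x]$ satisfies
$$
g=\pi_0+b\eta,\qquad g-\theta=b(\eta-\tfrac12),\qquad \inf_{\mathcal X_\mu}g=\pi_0,\qquad\sup_{\mathcal X_\mu}g=1-\pi_1 .
$$
We use the abbreviations
$$
s=\frac\beta{2\beta+d},\quad q=\frac d\beta+\frac1\tau,\quad a=\frac1{2+q},\quad\lambda=a\Big(q-\frac\gamma\tau\Big),\quad\psi=\psi_n=\Big(\frac{\log n}n\Big)^a .
$$
They satisfy $0<\lambda<1$ and
$$
n\psi^{2+q}=n\psi^{1/s+1/\tau}=\log n,\qquad \psi^{\gamma/\tau-q}=n^{\lambda+o(1)},\qquad 1/n=o(\psi^{1+\alpha}).\tag{1}
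$$

The letters $c,C$ denote positive constants depending on $\Gamma$ and on quantities held fixed as $n\to\infty$, while $C_\Gamma$ depends on $\Gamma$ alone. In the upper bounds, all asymptotic statements are uniform over the class and over the metric space. "With high probability" means with probability $1-o(1)$.

## 3 The exact minimax risk

Define $\kappa=2\beta^2C_\beta^{-d/\beta}/((d+\beta)(d+2\beta))$, so that
$$
\int_0^\infty(h-C_\beta r^\beta)_+^2\,d(r^d)=\kappa h^{1/s}.\tag{2}
$$
For $v>0$ let
$$
L(v)=\min_{u>0}\Big\{C_\tau u^\tau+\Big(\frac{2\lambda v}{\kappa u}\Big)^s\Big\}=\Big(\frac{\tau C_\tau}a\Big)^{a/\tau}\Big(\frac sa\Big)^{a/s}\Big(\frac{2\lambda v}\kappa\Big)^a,\tag{3}
$$
and let $L(0)=0$. Given $\pi_0,\pi_1$, write $v_j=\pi_j(1-\pi_j)/b^2$ and $L_j=L(v_j)$. Put $\bar\nu=\min\{\nu,\frac12\}$ and
$$
v_{\rm sym}=\frac{\nu(2-\nu)}{4(1-\nu)^2},\qquad v_{\rm one}=\frac{\bar\nu(1-\bar\nu)}{(1-\nu)^2}>v_{\rm sym}.
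$$
The function $(\pi(1-\pi))^a$ is concave, and increasing on $[0,\frac12]$. Hence, over the pairs allowed by Assumption 1,
$$
\sup\tfrac12(L_0+L_1)=L(v_{\rm sym}),\qquad\sup\max\{L_0,L_1\}=L(v_{\rm one}).\tag{4}
$$
Finally, let
$$
G_\alpha=\int_{1/2}^{3/4}\min\{y^\alpha,2^{1-\alpha}\}\,dy .
$$

**Theorem 1.** *Let $\mathcal X=\mathbb R^p$ for any integer $p\ge d$.*

*(a) As $n\to\infty$,*
$$
\inf_{\hat\phi_n}\sup_{\mathbb P\in\mathcal P(\Gamma)}\mathbb E\,\mathcal E(\hat\phi_n)\sim 2\,C_\alpha\,G_\alpha\,L(v_{\rm sym})^{1+\alpha}\Big(\frac{\log n}n\Big)^{\frac{\tau\beta(1+\alpha)}{\tau(2\beta+d)+\beta}} .
$$

*(b) Fix $\delta\in(0,\frac12)$. Let $\mathcal M_n(\delta)$ be the infimum of the $t$ for which some classifier has $\mathcal E(\hat\phi_n)\le t$ with probability at least $1-\delta$ under every $\mathbb P\in\mathcal P(\Gamma)$. Then*
$$
\mathcal M_n(\delta)\sim2^{-\alpha}C_\alpha L(v_{\rm sym})^{1+\alpha}\psi_n^{1+\alpha}.
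$$

*The upper bounds hold on every separable metric space. The lower bounds hold even if the learner is told $\mu$ and $\omega$.*

For example, take $d=\alpha=\beta=\gamma=\tau=1$. These are the exponents of a Laplace marginal with the standard logistic regression function. The minimax expected excess risk over the class is then asymptotic to
$$
\frac{5C_\alpha}{12(1-\nu)}\sqrt{2C_\beta C_\tau\,\nu(2-\nu)\,\frac{\log n}n}.
$$

We always have $2G_\alpha<2^{-\alpha}$, so the constant in (a) is smaller than that in (b). At $\alpha=1$ their ratio is $5/8$. With known noise probabilities, thresholding the estimator of Lemma 3 at $\theta$ gives risk $o(\psi^{1+\alpha})$. Unknown noise is therefore strictly harder even on the boundary $\tau\alpha=\gamma$, where the two exponents coincide.

We now turn to adaptation. Call a sequence of classifiers *weakly adaptive* if
$$
\sup_{\mathbb P\in\mathcal P(\Gamma')}\mathbb E\,\mathcal E(\hat\phi_n)=o(\psi_n^{1+\alpha})
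$$
whenever $\Gamma'$ is obtained from $\Gamma$ by replacing $\tau$ with some $\tau'>\tau$ and $C_\alpha$ with some $C_\alpha'\ge C_\alpha$. Here $\psi_n$ is still computed from $\Gamma$, so we ask only for some improvement on easier classes. When $\tau\alpha<\gamma$, the classifier of Reeve and Kabán (2019a) with $\delta=1/n$ is weakly adaptive by their Theorem 5. So is any other classifier which attains their rates up to logarithms.

**Theorem 2.** *Let $\mathcal X=\mathbb R^p$ with $p\ge d$. Every weakly adaptive sequence satisfies*
$$
\liminf_{n\to\infty}\ \psi_n^{-(1+\alpha)}\sup_{\mathbb P\in\mathcal P(\Gamma)}\mathbb E\,\mathcal E(\hat\phi_n)\ge2^{-\alpha}C_\alpha L(v_{\rm one})^{1+\alpha},
$$
*and the right-hand side cannot be increased.*

The price of weak adaptivity is thus exactly
$$
\frac{2^{-1-\alpha}}{G_\alpha}\cdot\Big(\frac{v_{\rm one}}{v_{\rm sym}}\Big)^{a(1+\alpha)},
$$
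and both factors exceed one.

The lower bounds are proved in Appendix A, along the following lines. Assumption 6 demands a nearly extremal point at every density level. To raise the supremum without detection we must therefore hide a whole ladder of bumps, one for each level. The tail assumption leaves room for $n^{\lambda+o(1)}$ hiding places per level. A bump of height $H\psi$ at density $u\psi^{1/\tau}$ is then invisible if $H<(2\lambda v_1/(\kappa u))^s$, and it may fall short of the supremum by $C_\tau u^\tau\psi$. Taking the worst level gives (3).

A ladder at the top moves the threshold up, and a ladder at the bottom moves it down. Between the two thresholds we place mass in the most damaging way that the two margin conditions allow. This gives $G_\alpha$.

## 4 An algorithm which attains the constant

### 4.1 The structure of the algorithm

The algorithm has three stages. It estimates $g$ with negligible error (Section 4.2). It encloses $\theta$ in an interval of asymptotic length $b\psi(L_0+L_1)/2$ (Section 4.3). It then decides how to label the points at which $g$ falls in this interval (Section 4.4). We assemble the stages in Section 4.5.

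### 4.2 Function estimation with nearest neighbours

Let $r_k(x)$ be the distance from $x$ to its $k$-th nearest sample point, truncated at $1$, with ties broken by index. Let $\hat g(x)$ be the average of the $k$ nearest labels, where $k$ is the least minimiser of $k^{-1/2}+r_k(x)^\beta$. Local choices of this kind appear in Kpotufe (2011).

**Lemma 3.** *For each fixed $\zeta>0$,*
$$
\mathbb E\int|\hat g-g|\cdot\mathbb 1\{|\hat g-g|>\zeta\psi\}\,d\mu=o(\psi^{1+\alpha}).
$$
*Assumptions 2 and 6 are not needed.*

The proof is in Appendix C.

### 4.3 A sharp lower confidence bound for the supremum

We use Theorem 3 of Reeve and Kabán (2019a) as a pilot. It concerns $n$ independent pairs with responses in $[0,1]$, whose regression function $f$ and marginal $\mu$ satisfy Assumptions 3 and 4. It provides an estimator $\tilde M$ such that, with probability at least $1-\delta$,
$$
\sup_{x\in\mathcal X_\mu}\Big\{f(x)-7C_\beta^{\frac d{2\beta+d}}\Big(\frac{\log(4n/\delta)}{n\,\omega(x)}\Big)^s\Big\}\le\tilde M\le\sup_{\mathcal X_\mu}f.\tag{5}
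$$

Fix a small $\xi>0$. Apply this estimator to $g$ and $1-g$, using the first $\lceil\xi n\rceil$ observations and $\delta=1/n$. By Assumption 6 with $\epsilon=\psi^{1/\tau}$, we obtain $\tilde\pi_0,\tilde\pi_1\in[0,1]$ such that, with probability at least $1-2/n$,
$$
0\le\tilde\pi_j-\pi_j\le C_0\psi\qquad(j=0,1),\tag{6}
$$
where $C_0=C_0(\Gamma,\xi)$.

We now refine the estimate $\tilde M=1-\tilde\pi_1$ of $M=1-\pi_1$. The estimate of $\pi_0$ is obtained by exchanging the two labels. Put
$$
\tilde b=\max\{1-\nu,\,1-\tilde\pi_0-\tilde\pi_1\},\qquad\tilde\sigma^2=\tilde\pi_1(1-\tilde\pi_1)+\xi,\qquad\tilde v=\tilde\sigma^2/\tilde b^2 .
$$
Let $u$ be the minimiser in (3) for $\tilde v$. Let $H=(2\lambda\tilde v/(\kappa u))^s$ and $h=H\psi$. Then $u,H\in[c,C]$ and $C_\tau u^\tau+H=L(\tilde v)\le C_\Gamma$.

Use the next $n_c=\lceil\psi^{-q}\log n\rceil=o(n)$ feature vectors as *centres*. Sums below run over the remaining $n_0\ge(1-2\xi)n$ observations. For a centre $z$ put
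$$
w_z(x)=(h-C_\beta\rho(x,z)^\beta)_+,\qquad S_z=\sum_iw_z(X_i),\qquad V_z=\sum_iw_z(X_i)^2 .
$$
Call $z$ *light* if $V_z\le\log^2n$. Put $t_z=(1+\xi)\lambda\log n$ for light centres and $t_z=2\log n$ for the others. For centres with $V_z\ge1$ define
$$
\hat M_z=\frac1{S_z}\Big(\sum_iw_z(X_i)\tilde Y_i-\tilde\sigma\sqrt{2t_zV_z}\Big).
$$
Let $\hat M$ be the maximum of $\tilde M$ and these $\hat M_z$, truncated above at $\min\{1,\tilde M+C_0\psi\}$. Put $\hat\pi_1=1-\hat M$.

The two critical values are what make the bound sharp. Only light centres need the smaller one, and the tail assumption limits their number without any covering hypothesis.

**Theorem 4.** *Given $\zeta>0$, the following hold for $j=0,1$ if $\xi$ is small enough.*

1. *With probability $1-O(1/n)$, $|\hat\pi_j-\pi_j|\le C_0\psi$.*
2. *With high probability, $0\le\hat\pi_j-\pi_j\le b(L_j+\zeta)\psi$.*
3. *If Assumption 6 holds with some fixed $\tau'>\tau$, then with high probability $|\hat\pi_j-\pi_j|=o(\psi)$.*

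*Assumption 2 is not needed.*

**Proof.** Take $j=1$. Part 1 follows from (6) and the truncation. For part 2 we condition on a pilot sample satisfying (6). The truncation level is then at least $M$, so we may ignore it. Integrating Assumption 4 over level sets and using (2) gives, for $x\in\mathcal X_\mu$ and $0<h'<1$,
$$
\int(h'-C_\beta\rho(\cdot,x)^\beta)_+^2\,d\mu\ge\omega(x)\,\kappa\,(h')^{1/s}.\tag{7}
$$

*The bound $\hat M\le M$.* Given the features, the labels are independent and each is stochastically dominated by a Bernoulli$(M)$ variable. Put $x_z=\tilde\sigma\sqrt{2t_zV_z}$. For $V_z\ge1$ we have $hx_z/V_z=o(1)$. We also have $\tilde\sigma^2\ge M(1-M)+\xi/2$ for large $n$. By Bernstein's inequality, the conditional probability that $\hat M_z>M$ is at most
$$
\exp\Big(-\frac{\tilde\sigma^2t_z}{M(1-M)+hx_z/(3V_z)}\Big)\le e^{-t_z}.
$$
If $\omega(z)\ge\psi^{1/\tau}\log^2n$, then (1) and (7) give $\mathbb E[V_z\mid z]\ge c\log^3n$. The summands of $V_z$ lie in $[0,1]$, so by the multiplicative Chernoff bound such a centre is light with probability at most $1/n$. By Assumption 5, the expected number of light centres is therefore at most
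$$
n_c\big(C_\gamma\psi^{\gamma/\tau}\log^{2\gamma}n+1/n\big)=n^{\lambda+o(1)}.
$$
Hence $\mathbb P[\hat M>M]\le n^{-\xi\lambda+o(1)}+n_c/n^2=o(1)$.

*The lower bound on $\hat M$.* By Assumption 6 there is $x_0\in\mathcal X_\mu$ with $\omega(x_0)>u\psi^{1/\tau}$ and $g(x_0)\ge M-bC_\tau u^\tau\psi-\xi h$. The ball about $x_0$ of radius $(\xi h/C_\beta)^{1/\beta}$ has mass at least $c\psi^q$. With high probability it contains a centre. Condition on the centres and let $z$ be the first one in this ball. Then
$$
g(z)\ge M-bC_\tau u^\tau\psi-2\xi h.\tag{8}
$$
Since $\rho^\beta$ is a metric, $w_z\ge((1-\xi)h-C_\beta\rho(\cdot,x_0)^\beta)_+$. So (1) and (7) give
$$
\mathbb EV_z\ge(1-2\xi)(1-\xi)^{1/s}\,2\lambda\tilde v\log n .
$$
Also $\operatorname{Var}V_z\le h^2\,\mathbb EV_z$. Two applications of Chebyshev's inequality show that, with high probability,
$$
V_z\ge(1-C_\Gamma\xi)\,2\lambda\tilde v\log n,\qquad\sum_iw_z(X_i)\big(\tilde Y_i-g(X_i)\big)\ge-\sqrt{V_z}\,(\log n)^{1/4}.
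$$
It follows that
$$
\tilde\sigma\sqrt{2t_z}+(\log n)^{1/4}\le(1+C_\Gamma\xi)\,b\sqrt{V_z}.
$$
For light $z$ this uses the lower bound on $V_z$ and $\tilde b=b+o(1)$. For other $z$ it uses $V_z>\log^2n$.

The function $g$ has Hölder constant $bC_\beta$. Thus $g(x)\ge g(z)-bh+bw_z(x)$ wherever $w_z(x)>0$. Using $V_z\le hS_z$, we obtain
$$
\hat M_z\ge g(z)-bh+\frac{bV_z-(1+C_\Gamma\xi)bV_z}{S_z}\ge g(z)-bh-C_\Gamma\xi h .
$$
With (8) this gives $M-\hat M\le(bL(\tilde v)+C_\Gamma\xi)\psi$. Since $\tilde v\le v_1+C_\Gamma\xi$, we have $L(\tilde v)\le L_1+C_\Gamma\xi^a$. Part 2 follows for small $\xi$.

For part 3, note that Assumption 6 with $\tau'$ implies it with $\tau$. So with high probability $\tilde M\le\hat M\le M$. Taking $\epsilon=\psi^{1/\tau}\log n$ in the stronger assumption and using (5) gives $M-\tilde M=o(\psi)$. ∎

### 4.4 Deciding between two thresholds

Suppose the threshold is known to be one of the two ends of an interval $(l,r)$. Call a measure $F$ on $(l,r)$ *feasible* if it obeys a margin condition at both ends:
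$$
F((l,y])\le(y-l)^\alpha,\qquad F([y,r))\le(r-y)^\alpha\qquad(l<y<r).
$$
A rule which predicts $1$ at $y$ with probability $\varphi(y)$ has two possible losses,
$$
R_l(\varphi)=\int(y-l)(1-\varphi(y))\,dF(y),\qquad R_r(\varphi)=\int(r-y)\varphi(y)\,dF(y).
$$

**Lemma 5.**

1. *For every finitely supported feasible $F$ there are $t\in[l,r]$ and $\varpi\in[0,1]$ such that the rule $\varphi(y)=\mathbb 1\{y>t\}+\varpi\mathbb 1\{y=t\}$ satisfies $R_l(\varphi)=R_r(\varphi)\le G_\alpha(r-l)^{1+\alpha}$.*
2. *For every $\zeta>0$ there is a finitely supported feasible $F$ on $(0,1)$ with $\frac12\int\min\{y,1-y\}\,dF\ge G_\alpha-\zeta$.*

**Proof.** By scaling, take $(l,r)=(0,1)$. Rules of the stated form connect $\varphi\equiv1$, which has $R_l=0$, to $\varphi\equiv0$, which has $R_r=0$, with both losses varying continuously. So one of them has $R_l=R_r$. For this rule,
$$
R_l=(1-t)R_l+tR_r=\int\min\{(1-t)y,\ t(1-y)\}\,dF(y).
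$$
Let $m$ be the total mass of $F$, let $\Phi(y)=F((0,y])$, and let $\chi(y)=\min\{m,y^\alpha\}$. Since $\chi$ is continuous, feasibility is equivalent to
$$
m-\chi(1-y)\le\Phi(y)\le\chi(y)\qquad(0<y<1).\tag{9}
$$
In particular $\chi(y)+\chi(1-y)\ge m$, and $y=\frac12$ gives $m\le2^{1-\alpha}$. Integrating by parts and using (9),
$$
R_l=t\int_t^1\Phi-(1-t)\int_0^t\Phi\ \le\ \Psi(t):=t\int_t^1\chi+(1-t)\int_{1-t}^1\chi-mt(1-t).\tag{10}
$$
The derivative $\Psi'$ is absolutely continuous, and almost everywhere
$$
\Psi''(t)=2\big(m-\chi(t)-\chi(1-t)\big)-t\chi'(t)-(1-t)\chi'(1-t)\le0 .
$$
So $\Psi$ is concave, and it is symmetric about $\frac12$. Therefore
$$
\Psi(t)\le\Psi(\tfrac12)=\int_{1/2}^1\chi-\frac m4\le\int_{1/2}^{3/4}\chi\le G_\alpha.\tag{11}
$$
This proves part 1.

For part 2 take $m=\min\{(3/4)^\alpha,2^{1-\alpha}\}$. Since $y^\alpha+(1-y)^\alpha\ge\min\{1,2^{1-\alpha}\}\ge m$, we have $\chi(y)+\chi(1-y)\ge m$. Define $\Phi(y)=m-\chi(1-y)$ for $y<\frac12$ and $\Phi(y)=\chi(y)$ for $y\ge\frac12$. This is the distribution function of a measure on $[\frac14,\frac34]$ which satisfies (9). At $t=\frac12$ the inequalities in (10) and (11) are equalities, so $\frac12\int\min\{y,1-y\}\,dF=G_\alpha$.

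To obtain finite support, take $J$ divisible by $4$, move all mass to the nearest multiple of $1/J$, and multiply by $(1+4/J)^{-\alpha}$. The result is feasible because $y+1/J\le(1+4/J)y$ for $y\ge\frac14$. Its value tends to $G_\alpha$ as $J\to\infty$. ∎

### 4.5 The upper bound

Fix $\zeta>0$ and set aside two blocks of $n'=\lceil n/\log n\rceil$ observations. Compute $\hat g,\hat\pi_0,\hat\pi_1$ from the rest, applying Theorem 4 with $\zeta/2$. Since $\psi_{n-2n'}\sim\psi_n$, Lemma 3 and Theorem 4 remain valid as stated, after enlarging $C_0$. Put
$$
\hat b=\max\{1-\nu,1-\hat\pi_0-\hat\pi_1\},\qquad\hat\theta=\tfrac12(1+\hat\pi_0-\hat\pi_1),\qquad\hat L_j=L\big(\hat\pi_j(1-\hat\pi_j)/\hat b^2\big),
$$
and define the score $\hat y(x)=(\hat g(x)-\hat\theta)/(\hat b\psi)$. Two simple classifiers are
$$
\hat\phi^{\rm plug}=\mathbb 1\{\hat y\ge0\},\qquad\hat\phi^{\rm mid}=\mathbb 1\{\hat y\ge(\hat L_1-\hat L_0)/4\}.
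$$
The first follows the template of Reeve and Kabán (2019a). The second thresholds at the middle of the confidence interval. Our main classifier is the following.

**Algorithm 1 (The balanced classifier $\hat\phi^{\rm bal}$).**

1. Let $\bar y(x)$ be $\hat y(x)$ rounded to the nearest multiple of $\zeta$. Let $\mathcal T=\zeta\mathbb Z\cap[-\hat L_0/2-2\zeta,\ \hat L_1/2+2\zeta]$.
2. Let $\hat F$ be the empirical law of $\bar y(X)$ on the first reserved block, divided by $C_\alpha\psi^\alpha$.
3. Call $t\in\mathcal T$ *admissible* if $\hat F(\{y\in\mathcal T:2\zeta<|y-t|\le r\})\le(r+3\zeta)^\alpha$ for all $r\in\zeta\mathbb N$. If no point is admissible, return $\hat\phi^{\rm plug}$. Otherwise let $t_-$ and $t_+$ be the least and greatest admissible points.
4. Let $\mathcal S=\mathcal T\cap(t_-+2\zeta,\,t_+-2\zeta)$. By admissibility, $\hat F$ restricted to $\mathcal S$ is feasible on $(t_--3\zeta,\,t_++3\zeta)$. Let $\varphi$ be its rule from Lemma 5.
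5. If $\bar y(x)\in\mathcal S$, predict $1$ with probability $\varphi(\bar y(x))$. Otherwise predict $\mathbb 1\{\bar y(x)\ge(t_-+t_+)/2\}$.

Step 5 needs one biased coin. In Appendix B we extract it from the second reserved block, so the classifier is a function of the sample alone.

**Theorem 6.** *For every $\varepsilon>0$ there is $\zeta>0$ such that the following hold for all large $n$ and all $\mathbb P\in\mathcal P(\Gamma)$, where $\bar L=(L_0+L_1)/2$.*

*(a) $\mathbb E\,\mathcal E(\hat\phi^{\rm bal})\le(2C_\alpha G_\alpha\bar L^{1+\alpha}+\varepsilon)\,\psi^{1+\alpha}$.*

*(b) With high probability, $\mathcal E(\hat\phi^{\rm mid})\le(2^{-\alpha}C_\alpha\bar L^{1+\alpha}+\varepsilon)\,\psi^{1+\alpha}$.*

*(c) $\mathbb E\,\mathcal E(\hat\phi^{\rm plug})\le(2^{-\alpha}C_\alpha\max\{L_0,L_1\}^{1+\alpha}+\varepsilon)\,\psi^{1+\alpha}$, and $\hat\phi^{\rm plug}$ is weakly adaptive.*

The proof is in Appendix B. With (4), it gives the upper bounds in Theorem 1 and the sharpness in Theorem 2. The lower bounds in Appendix A use noise probabilities within $O(\psi)$ of an arbitrary fixed pair. The dependence on $(\pi_0,\pi_1)$ in Theorem 6 is therefore also exact.

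## 5 Related work

**Classification with label noise.** Scott et al. (2013) identified unknown noise probabilities under mutual irreducibility, and Menon et al. (2015) expressed them through the extrema of $g$. Rates were obtained by Scott (2015) when $\eta$ equals zero and one on sets of positive mass, and by Reeve and Kabán (2019b) under a measure-smoothness condition. The closest work is Reeve and Kabán (2019a), from which we take the model, the exponent $a$, the use of lower confidence bounds, and the pilot estimator. Their tail and minimal mass assumptions extend those of Gadat et al. (2016). Their lower bound for unknown noise compares two distributions on four points, and so does not see the cost of locating the extremum.

**Exact constants.** The kernel $(1-|x|^\beta)_+$ and its bias–noise balance come from sharp sup-norm estimation (Korostelev, 1993; Donoho, 1994). Gaïffas (2007) treats random designs with a density bounded below. Lepski (1993) studied the exact constant for the maximum of a signal in white noise. Sharp sup-norm testing is due to Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). Hiding one bump among many sites is standard in that literature, and the moment argument we use for it follows Dümbgen and Walther (2008). Our problem adds an unknown design with no lower density bound, the optimisation over density levels in (3), and the passage from an uncertain threshold to classification risk. For classification without label noise, Kontorovich and Pinelis (2019) obtained an exact asymptotic lower bound in the agnostic PAC model. We know of no earlier exact constant for the present problem.

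**Partial identification and adaptation.** Randomised minimax-regret rules are familiar in treatment choice with a partially identified parameter (Manski, 2007). Lemma 5 is a game of this kind, in which nature also chooses the distribution of the score subject to two margin conditions. Theorem 2 uses the superefficiency principle of Lepski (1990) and Brown and Low (1996).

## 6 Conclusion

When unknown noise governs the learning rate, the classifier of Reeve and Kabán has exactly the right order. We have computed the best possible constants in expectation, with high probability, and under weak adaptivity. Our classifiers use knowledge of $\Gamma$, so for classifiers which adapt to all its parameters Theorem 2 is only a lower bound. We have not determined the constant when $\tau\alpha>\gamma$, where the error in estimating $g$ is no longer negligible.

## Appendix A Proof of the lower bounds

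All three lower bounds come from one construction. Fix $\pi_0,\pi_1>0$ with $\pi_0+\pi_1<\nu$, and fix $\ell_j\in(0,L_j)$ for $j=0,1$. Put
$$
\vartheta_-=-\ell_0/2,\qquad\vartheta_0=0,\qquad\vartheta_+=\ell_1/2 .
$$

### A.1 Hiding a change of threshold

**Proposition 7.** *Let $F$ be a non-zero finite measure on $\mathbb R$ with finite support. For large $n$ there are a probability measure $\mu$ on $\mathbb R^p$, a function $\omega$, points $c_y$ for $y\in\operatorname{supp}F$, and finite families $\mathcal Q^-,\mathcal Q^0,\mathcal Q^+$ of laws with marginal $\mu$, such that the following hold for $\iota\in\{-,0,+\}$.*

*(a) Every member satisfies Assumptions 1 and 3–6. The family $\mathcal Q^0$ has one member, which satisfies Assumption 6 for every exponent.*

*(b) $\mu(\{c_y\})=F(\{y\})\psi^\alpha$, and on $\mathcal Q^\iota$ we have $\eta(c_y)-\frac12=(1+o(1))(y-\vartheta_\iota)\psi$.*

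*(c) Suppose $F(\{y:|y-\vartheta_\iota|\le r\})\le C'r^\alpha$ for all $r>0$. Fix $C''>C'$ with $C''\ge4^\alpha$. Then for large $n$ Assumption 2 holds on $\mathcal Q^\iota$ with constant $C''$.*

*(d) Let $Q^\iota$ be the law of the corrupted sample under a uniformly random member of $\mathcal Q^\iota$. The total variation distances between $Q^\pm$ and $Q^0$ tend to zero.*

**Proof.** The support of $\mu$ consists of a top side, a bottom side and the test points $c_y$. We describe the top side, writing $\ell=\ell_1$, $v=v_1$ and $r_n=(\ell\psi/C_\beta)^{1/\beta}$. Let $\mathbf e$ be the first coordinate vector.

*Levels.* Fix an integer $I$ with $(1+1/I)\ell<L(v)$. Put $u_0=0$, and for $1\le i\le I$ define $u_i$ and $H_i$ by
$$
C_\tau u_i^\tau=i\ell/I,\qquad H_i=\ell-(i-1)\ell/I .
$$
Then $C_\tau u_i^\tau+H_i<L(v)$, so (3) gives
$$
\kappa u_iH_i^{1/s}<2\lambda v.\tag{12}
$$

*Sites.* A site of level $i$ with centre $z$ consists of the points $z+(j/J)r_n\mathbf e$ for $0\le j\le J$. For $j<J$, the $j$-th point has mass
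$$
u_i\psi^{1/\tau}r_n^d\,\frac{(j+1)^d-j^d}{J^d}.
$$
The last point, which we call the ballast, has mass $\psi^{1/\tau}r_n^d\log n$. The bump of the site is $w_z(x)=(H_i\psi-C_\beta|x-z|^\beta)_+$. It vanishes at distance $r_n$ or more from $z$.

The integral of $w_z^2$ over the site is $\psi^{2+q}$ times a Riemann–Stieltjes sum which does not depend on $n$. By (2), this sum tends to $\kappa u_iH_i^{1/s}$ as $J\to\infty$. By (12) we can fix $J$ and $\xi\in(0,1)$ so that, at every level,
$$
\int_{\rm site}w_z^2\,d\mu\le(1-\xi)\,2\lambda v\,\frac{\log n}n.\tag{13}
$$

*The marginal.* Let $K=\lfloor(\psi^{\gamma/\tau-q}/\log^2n)^{1/p}\rfloor$ and $N=K^p=n^{\lambda+o(1)}$. Place $N$ sites of level $i$ with centres
$$
2r_n\big(I\mathbf k+(i-1)\mathbf e\big),\qquad\mathbf k\in\{1,\dots,K\}^p .
$$
Add a point at the origin, called the hub. This completes the top side. All centres and the hub are at least $2r_n$ apart, so each bump vanishes on the side outside its own site.

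Build the bottom side in the same way from $(\ell_0,v_0)$, and move it by the map $x\mapsto-2\mathbf e-x$. Put the test points at $-(\frac34+j\psi^{1/\beta}\log n)\mathbf e$ for $1\le j\le|\operatorname{supp}F|$, with the masses in (b). The sites have total mass
$$
O(N\psi^q\log n)=O(\psi^{\gamma/\tau}/\log n).\tag{14}
$$
Divide the remaining mass equally between the two hubs.

*The families.* Let $\eta^0$ equal $1$ on the top side, $0$ on the bottom side, and $\frac12+y\psi$ at $c_y$. With noise probabilities $(\pi_0,\pi_1)$ this defines $\mathcal Q^0$. Write $g^0$ for its corrupted regression function.

A member of $\mathcal Q^+$ is specified by choosing one top site of each level. Let $w$ be the maximum of the chosen bumps, which equals their sum on the support. The member has
$$
\eta^+=\frac{\eta^0+w}{1+\ell_1\psi}
$$
and noise probabilities $(\pi_0,\ \pi_1-b\ell_1\psi)$. Its corrupted regression function is $g^0+bw$.

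Symmetrically, members of $\mathcal Q^-$ use bottom sites. They have $1-\eta^-=(1-\eta^0+w)/(1+\ell_0\psi)$ and noise probabilities $(\pi_0-b\ell_0\psi,\ \pi_1)$.

Assumption 1 and part (b) follow by substitution. We check the remaining claims for the top side and $\mathcal Q^+$. The bottom side and $\mathcal Q^-$ are symmetric, and $\mathcal Q^0$ is simpler.

*Assumption 2.* Only test points have $|\eta-\frac12|<\frac14$. For $t<\frac14$, part (b) gives $\mu(0<|\eta-\frac12|<t)\le(1+o(1))C't^\alpha$. For $t\ge\frac14$ we have $C''t^\alpha\ge1$. This proves (c).

*Assumption 3.* Within a side the inequality holds because $w$ has Hölder constant $C_\beta$. The values of $\eta$ at two test points differ by $O(\psi)$, while the $\beta$-th power of their distance is at least $\psi\log^\beta n$. A test point and a point of either side are at least $\frac34$ apart, and their values differ by at most $\frac12+o(1)$. The two sides are at least $2$ apart. We extend $\eta$ to $\mathbb R^p$ by $x\mapsto\min\{1,\min_{x'\in\mathcal X_\mu}(\eta(x')+C_\beta|x-x'|^\beta)\}$.

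*Assumption 4.* Put $\omega=\frac13$ at the hubs, which have mass $\frac12-o(1)$, and off the support. Put $\omega=u_i\psi^{1/\tau}$ at centres of level $i$. Put $\omega=c_1\psi^{1/\tau}$ at the other points of the sites, for a small constant $c_1>0$.

First let $r\le r_n$. If $jr_n/J<r\le(j+1)r_n/J$, the ball about a centre contains the points $0,\dots,j$ of its site. Their total mass is at least $u_i\psi^{1/\tau}r^d$. Every other point of a site has mass at least $c_1\psi^{1/\tau}r_n^d$ on its own.

Now let $r_n<r<1$ and let $x$ belong to a site. If $B_r(x)$ contains the hub there is nothing to prove. Otherwise $r\le CKr_n$. The ball contains the ballast of the site of $x$, and the ballasts of that level form a cubic grid with $K$ points per side and spacing $2Ir_n$. So the ball contains at least $c(r/r_n)^p\ge c(r/r_n)^d$ ballasts. Their mass is at least $c\,\psi^{1/\tau}r^d\log n$, which exceeds $\omega(x)r^d$ for large $n$.

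Let $m_n=F(\mathbb R)\psi^\alpha$, and put $\omega=(5/4)^dm_n$ at the test points. Each has mass at least $cm_n$, which suffices for radii up to the diameter of the test set, as this diameter tends to zero. Larger balls have mass at least $m_n$, which suffices for $r\le\frac45$. For $r>\frac45$ the ball contains the origin.

*Assumption 5.* Let $\epsilon<\frac13$. The hubs do not belong to $\{\omega<\epsilon\}$. Sites contribute only if $\epsilon>c\psi^{1/\tau}$, and then by (14) they contribute $o(1)\cdot\epsilon^\gamma$. Test points contribute only if $\epsilon>(5/4)^dm_n$, and then they contribute at most $(4/5)^d\epsilon^\gamma$, since $\gamma\le1$. The total is at most $\epsilon^\gamma$ for large $n$.

*Assumption 6.* Under $\mathcal Q^0$ the hubs attain both extrema. Under $\mathcal Q^+$ the bottom hub has $\eta^+=0$. If $u_{i-1}\psi^{1/\tau}\le\epsilon<u_i\psi^{1/\tau}$, the chosen centre of level $i$ has $\omega>\epsilon$ and
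$$
1-\eta^+\le(\ell-H_i)\psi=C_\tau u_{i-1}^\tau\psi\le C_\tau\epsilon^\tau .
$$
If $u_I\psi^{1/\tau}\le\epsilon<\frac13$, the top hub has $1-\eta^+\le\ell\psi\le C_\tau\epsilon^\tau$. This completes (a).

*Total variation.* Let $M=1-\pi_1$. For a top site with centre $z$ put
$$
D_z(x,y)=\frac{b\,w_z(x)(y-M)}{M(1-M)},\qquad\Lambda_z=\prod_{k=1}^n\big(1+D_z(X_k,\tilde Y_k)\big).
$$
The sites are disjoint and the levels are chosen independently. Hence $dQ^+/dQ^0=\prod_{i=1}^I\bar\Lambda_i$, where $\bar\Lambda_i$ is the average of $\Lambda_z$ over the $N$ sites of level $i$.

Under $Q^0$ we have $\mathbb ED_z=0$ and $|D_z|=O(\psi)$. By (13), $\mathbb ED_z^2\le(1-\xi)2\lambda\log n/n$. A Taylor expansion gives
$$
\mathbb E\Lambda_z^{1+\xi}=\Big(1+(1+o(1))\frac{\xi(1+\xi)}2\,\mathbb ED_z^2\Big)^n\le n^{\xi(1-\xi^2)\lambda+o(1)}.
$$
Given the features, the $\Lambda_z$ are independent with mean one. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_kZ_k|^r\le2\sum_k\mathbb E|Z_k|^r$ for independent centred $Z_k$ and $1\le r\le2$. Applying it conditionally, and using $|\Lambda_z-1|^{1+\xi}\le\Lambda_z^{1+\xi}+1$, we obtain
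$$
\mathbb E|\bar\Lambda_i-1|^{1+\xi}\le4N^{-\xi}n^{\xi(1-\xi^2)\lambda+o(1)}=n^{-\xi^3\lambda+o(1)}.
$$
Since $I$ is fixed, $dQ^+/dQ^0\to1$ in probability. So the total variation distance $\mathbb E(1-dQ^+/dQ^0)_+$ tends to zero. ∎

### A.2 From thresholds to risk

Put $D=\vartheta_+-\vartheta_-=(\ell_0+\ell_1)/2$ and fix a small $\zeta>0$. For a classifier $\hat\phi_n$ let $\varphi_y=Q^0[\hat\phi_n(c_y)=1]$. By Proposition 7(d), the corresponding probabilities under $Q^\pm$ are $\varphi_y+o(1)$, uniformly over classifiers.

**Lower bound in Theorem 1(a).** Take the measure from part 2 of Lemma 5 and multiply it by $(1-\zeta)C_\alpha D^\alpha$. Let $F$ be its image under $y\mapsto\vartheta_-+Dy$. By Proposition 7(a) and (c), $\mathcal Q^\pm\subset\mathcal P(\Gamma)$. Averaging over the two families with equal weights and counting only the test points,
$$
\begin{aligned}
\psi^{-(1+\alpha)}\sup_{\mathcal P(\Gamma)}\mathbb E\,\mathcal E(\hat\phi_n)
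&\ge\int\big[(y-\vartheta_-)(1-\varphi_y)+(\vartheta_+-y)\varphi_y\big]\,dF(y)-o(1)\\
&\ge\int\min\{y-\vartheta_-,\vartheta_+-y\}\,dF(y)-o(1)\\
&\ge2(1-\zeta)C_\alpha(G_\alpha-\zeta)D^{1+\alpha}-o(1).
\end{aligned}
$$
Let $n\to\infty$, then $\zeta\to0$ and $\ell_j\to L_j$. Finally maximise over $(\pi_0,\pi_1)$ using (4). ∎

**Lower bound in Theorem 1(b).** Let $F$ be one atom of mass $(1-\zeta)C_\alpha(D/2)^\alpha$ at $(\vartheta_-+\vartheta_+)/2$. Again $\mathcal Q^\pm\subset\mathcal P(\Gamma)$. The two families give the test point opposite Bayes labels. So under some member it is misclassified with probability at least $\frac12-o(1)>\delta$. On that event
$$
\mathcal E(\hat\phi_n)\ge(2-o(1))(1-\zeta)C_\alpha(D/2)^{1+\alpha}\psi^{1+\alpha}.
$$
Take limits as before. ∎

**Lower bound in Theorem 2.** By symmetry suppose $L_1\ge L_0$. Let $F$ be one atom of mass $(1-\zeta)C_\alpha(\ell_1/2-\zeta)^\alpha$ at $y=\zeta$. Then $\mathcal Q^+\subset\mathcal P(\Gamma)$. Also $\mathcal Q^0\subset\mathcal P(\Gamma')$ for any $\tau'>\tau$ and some $C_\alpha'$ which does not depend on $n$.

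Under $\mathcal Q^0$ the Bayes label of the test point is $1$, and an error there costs $c\,\psi^{1+\alpha}$. Weak adaptivity therefore forces $\varphi_\zeta\to1$. Under $\mathcal Q^+$ the Bayes label is $0$, so
$$
\sup_{\mathcal P(\Gamma)}\mathbb E\,\mathcal E(\hat\phi_n)\ge(2-o(1))(1-\zeta)C_\alpha(\ell_1/2-\zeta)^{1+\alpha}\psi^{1+\alpha}.
$$
Take limits and use the second identity in (4). ∎

## Appendix B Proof of the upper bound

We prove Theorem 6, at first granting Algorithm 1 an independent coin. Put $y^*(x)=(\eta(x)-\frac12)/\psi$ and $t^*=(\theta-\hat\theta)/(\hat b\psi)$. Then
$$
\hat y-t^*=\frac b{\hat b}\,y^*+\frac{\hat g-g}{\hat b\psi}.\tag{15}
$$
Call $x$ *good* if $|\hat g(x)-g(x)|\le(1-\nu)\zeta\psi/2$, and *bad* otherwise. At good points the last term of (15) is at most $\zeta/2$ in absolute value. Let $W=\int_{\rm bad}|\hat g-g|\,d\mu$. By Lemma 3, $\mathbb EW=o(\psi^{1+\alpha})$. By Markov's inequality, with high probability $W=o(\psi^{1+\alpha})$ and $\mu({\rm bad})=o(\psi^\alpha)$.

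**Reduction to good points.** On the event in part 1 of Theorem 4 we have $|t^*|\le C$, $\hat b=b+O(\psi)$ and $\hat L_j=L_j+o(1)$. All three classifiers agree with $\mathbb 1\{\hat y\ge0\}$ wherever $|\hat y|$ exceeds a constant. By (15), on this event every misclassified point satisfies $|\eta-\frac12|\le C(\psi+|\hat g-g|)$.

Bad points therefore contribute at most $CW$ to the excess risk. Good points contribute at most $C\psi^{1+\alpha}$, by Assumption 2. The complementary event has probability $O(1/n)=o(\psi^{1+\alpha})$. So it suffices to bound the contribution $\mathcal E_{\rm good}$ of the good points on an event of high probability. By part 2 of Theorem 4, we may assume that
$$
-\hat L_0/2-\zeta\le t^*\le\hat L_1/2+\zeta.\tag{16}
$$

**Parts (b) and (c).** Let $t$ be bounded. By (15), a good point misclassified by $\mathbb 1\{\hat y\ge t\}$ has $|y^*|<|t-t^*|+\zeta$ for large $n$. Assumption 2 gives
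$$
\mathcal E_{\rm good}\le2C_\alpha(|t-t^*|+\zeta)^{1+\alpha}\psi^{1+\alpha}.\tag{17}
$$
By (16), $|t-t^*|\le\bar L/2+2\zeta$ for $\hat\phi^{\rm mid}$, and $|t-t^*|\le\max\{L_0,L_1\}/2+2\zeta$ for $\hat\phi^{\rm plug}$. This proves both risk bounds.

On $\mathcal P(\Gamma')$, part 3 of Theorem 4 gives $t^*=o(1)$ with high probability. The reduction above and (17) hold with $C_\alpha'$ in place of $C_\alpha$, and with any $\zeta'>0$ in the definition of a good point. So the expected excess risk of $\hat\phi^{\rm plug}$ is at most $(2C'_\alpha(\zeta')^{1+\alpha}+o(1))\psi^{1+\alpha}$ for every $\zeta'$. This is weak adaptivity.

**Part (a).** Let $t^\circ$ be the multiple of $\zeta$ nearest to $t^*$. By (16), $t^\circ\in\mathcal T$. At good points, (15) gives
$$
\big|\bar y-t^\circ-(b/\hat b)y^*\big|\le3\zeta/2.\tag{18}
$$
If also $\bar y\in\mathcal T$, then $y^*$ is bounded, and so for large $n$
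$$
|\bar y-t^\circ-y^*|<2\zeta.\tag{19}
$$

Let $F$ be the law of $\bar y(X)$ divided by $C_\alpha\psi^\alpha$, conditionally on the main block. We have $\operatorname{Var}\hat F(\{y\})\le F(\{y\})/(n'\psi^\alpha)$, where $n'\psi^\alpha\to\infty$, and $\mathcal T$ has bounded cardinality. By Chebyshev's inequality, with high probability
$$
|\hat F(\{y\})-F(\{y\})|\le o(1)\sqrt{F(\{y\})}\qquad\text{for all }y\in\mathcal T.\tag{20}
$$

*The point $t^\circ$ is admissible.* Only $r\le\operatorname{diam}\mathcal T$ needs checking. By (18) and (19), a good point with $\bar y\in\mathcal T$ and $2\zeta<|\bar y-t^\circ|\le r$ has $0<|y^*|<r+2\zeta$. Assumption 2 and $\mu({\rm bad})=o(\psi^\alpha)$ give
$$
F(\{y\in\mathcal T:2\zeta<|y-t^\circ|\le r\})\le(r+2\zeta)^\alpha+o(1).
$$
By (20), the same set has $\hat F$-mass at most $(r+3\zeta)^\alpha$ for large $n$. Hence $t_-\le t^\circ\le t_+$.

*Points with $\bar y\notin\mathcal S$.* If such a point is labelled $1$, then $\bar y\ge t_+-2\zeta$. Indeed, otherwise $(t_-+t_+)/2\le\bar y<t_+-2\zeta$, which forces $\bar y>t_-+2\zeta$ and so $\bar y\in\mathcal S$. By (18), a good point labelled $1$ therefore has $y^*>-4\zeta$. Symmetrically, a good point labelled $0$ has $y^*<4\zeta$. These points contribute at most $2C_\alpha(4\zeta\psi)^{1+\alpha}$.

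*Points with $\bar y\in\mathcal S$.* Put $D=t_+-t_-+6\zeta$, so that $D\le\bar L+11\zeta$, and define
$$
R(t)=\int_{\mathcal S}\big[(y-t)_+(1-\varphi(y))+(t-y)_+\varphi(y)\big]\,d\hat F(y).
$$
This function is convex. Its values at $t_--3\zeta$ and $t_++3\zeta$ are the two losses in Lemma 5. Hence $R(t^\circ)\le G_\alpha D^{1+\alpha}$.

Feasibility gives $\hat F(\mathcal S)\le D^\alpha$. So by (20), $F$ and $\hat F$ differ by $o(1)$ on $\mathcal S$. By (19), the good points with $\bar y\in\mathcal S$ contribute, on average over the coin, at most
$$
2C_\alpha\psi^{1+\alpha}\big(G_\alpha D^{1+\alpha}+2\zeta D^\alpha+o(1)\big).
$$
Since $\bar L\le C_\Gamma$, adding the two contributions proves (a) for small $\zeta$.

**Removing the coin.** Fix $\epsilon_0<t_\tau$ with $C_\tau\epsilon_0^\tau<\frac14$. By Assumption 6, some $x\in\mathcal X_\mu$ has $\omega(x)>\epsilon_0$ and $\eta(x)\ge\frac34$. On the ball about $x$ of radius $(4C_\beta)^{-1/\beta}$ we have $g\ge(1-\nu)/2$. So $\mathbb P[\tilde Y=1]\ge c$ by Assumption 4, and likewise $\mathbb P[\tilde Y=0]\ge c$.

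Following von Neumann (1951), pair the labels in the second reserved block and keep the first label of each discordant pair. These are independent fair bits. With probability $1-O(1/n)$ there are at least $\log_2n$ of them. They realise the required bias to within $O(1/n)$, which changes the expected risk by $O(1/n)=o(\psi^{1+\alpha})$. ∎

## Appendix C Proof of the regression bound

We first show that, for every $m\ge1$ and $x\in\mathcal X_\mu$,
$$
\mathbb E|\hat g(x)-g(x)|^m\le C_m\,(n\omega(x))^{-ms}.\tag{21}
$$
Put $T=n\omega(x)$. We may assume $T^{2s}\ge4$, since otherwise (21) holds with a large constant. Let $k_0=\lfloor T^{2s}/2\rfloor$ and $r=T^{-s/\beta}<1$.

The selected $k$ depends only on the features. Given the features, the bias is at most $C_\beta r_k(x)^\beta$, and Hoeffding's inequality controls the stochastic error. So the conditional $m$-th moment is at most
$$
C_m\big(k^{-1/2}+r_k(x)^\beta\big)^m\le C_m\big(k_0^{-1/2}+r_{k_0}(x)^\beta\big)^m .
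$$
Assumption 4 gives $n\mu(B_r(x))\ge T^{2s}$. By the multiplicative Chernoff bound, $r_{k_0}(x)<r$ except with probability $\exp(-T^{2s}/8)$. When $r_{k_0}(x)<r$ the bracket is at most $CT^{-s}$, and it is always at most $2$. This proves (21).

**Proof of Lemma 3.** Put $\epsilon_n=\psi^{1/\tau}/\log n$. By (1), $(n\omega)^{-s}=\psi(\epsilon_n/\omega)^s$. Applying (21) with $m=1$ and with $m=2/s$ gives, at each point of the support,
$$
\mathbb E\big[|\hat g-g|\cdot\mathbb 1\{|\hat g-g|>\zeta\psi\}\big]\le C\psi\min\big\{(\epsilon_n/\omega)^s,(\epsilon_n/\omega)^2\big\}.
$$
Assumption 5 implies $\mu(\omega<\epsilon)\le C\epsilon^\gamma$ for all $\epsilon>0$. Split the integral over the sets $\{2^j\epsilon_n\le\omega<2^{j+1}\epsilon_n\}$ for $j\in\mathbb Z$. It is at most
$$
C\psi\,\epsilon_n^\gamma\sum_{j\in\mathbb Z}2^{j\gamma}\min\{2^{-js},2^{-2j}\}\le C\psi^{1+\gamma/\tau}(\log n)^{-\gamma},
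$$
where the series converges because $s<\gamma<2$. Since $\gamma/\tau\ge\alpha$, this is $o(\psi^{1+\alpha})$. ∎
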